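# SPURIOUS MIXTURES IN $q$-STATE POTTS NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which mixtures of its patterns a Potts neural network with $q$ states stores along with the patterns themselves. We determine the storage capacity of every mixture in the sense of exact retrieval. For $q\ge3$ the symmetric mixtures familiar from the Hopfield model are not stored. Nevertheless, we construct a stored spurious mixture for every $q\ge3$ other than $6$. For large $q$, a stored spurious mixture whose overlap with some pattern is bounded away from zero must involve at least a constant times $q^3$ patterns. For overlaps above a fixed level between $1/3$ and $1/2$, the least number of patterns is $(\frac\pi4+o(1))q^3$.

## 1. Introduction

Besides its patterns, the Hopfield model stores the majority vote of any odd number of them. These spurious mixtures were found by Amit, Gutfreund and Sompolinsky [1]; for rigorous results see Komlós and Paturi [10] and Gayrard [6]. In the Potts network of Kanter [9], mixtures were studied with mean field methods by Bollé, Dupont and van Mourik [3] and by Bollé and Huyghebaert [4], with emphasis on biased patterns and on three colors. For threshold-linear neurons, Roudi and Treves [12] found that stable symmetric mixtures disappear once the patterns are not binary. It is therefore natural to ask whether using many colors rids Hebb's rule of spurious mixtures.

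We work in the setting of Löwe and Vermet [11]. Put $p:=1-1/q$ and identify the color $k\in[q]:=\{1,\dots,q\}$ with the vector $e_k-\frac1q\mathbf 1\in\mathbb R^q$. The patterns $\xi^1,\dots,\xi^M\in[q]^N$ are independent and uniformly distributed. The parallel dynamics $T=(T_i)_{i\le N}$ lets $T_i(\sigma)$ be the color nearest to $\sum_{j}\sum_\mu\xi_i^\mu(\xi_j^\mu)^t\sigma_j$, with ties broken in any way. Equivalently, $T_i(\sigma)$ is a color $k$ that maximizes

$$\sum_{\mu:\ \xi_i^\mu=k}R^\mu(\sigma),\qquad R^\mu(\sigma):=\frac1N\sum_{j=1}^N\langle\xi_j^\mu,\sigma_j\rangle=p-\frac{d(\sigma,\xi^\mu)}N, \tag{1}$$

where $d$ is the Hamming distance. Two patterns are at distance about $pN$.

A *rule* is a map $\varphi:[q]^n\to[q]$, with $n$ independent of $N$. Its *mixture* is the configuration $\xi^\varphi_i:=\varphi(\xi_i^1,\dots,\xi_i^n)$. With $X$ uniform on $[q]^n$, define the *weights* and the *scores* of $\varphi$ by

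$$m_\mu:=\mathbb P(\varphi(X)=X_\mu)-\frac1q,\qquad H_k(x):=\sum_{\mu=1}^nm_\mu\Big(\mathbf 1_{\{x_\mu=k\}}-\frac1q\Big). \tag{2}$$

Thus $m_\mu$ is the limit of the overlap $R^\mu(\xi^\varphi)$. The *margin* of $\varphi$ is

$$g:=\min\{H_{\varphi(x)}(x)-H_k(x):\ x\in[q]^n,\ k\ne\varphi(x)\}.$$

We call $\varphi$ *stable* if $g>0$. A stable rule is a weighted plurality vote which never ends in a tie, and in which each weight equals the voter's own success probability minus $1/q$. Such a rule does not depend on variables of weight zero. We delete these, call the number $n$ of remaining variables the *order*, and label them so that $m_1\ge\dots\ge m_n$. For $q\geq 3$ the only stable rule of order one is $\varphi(x)=x_1$. Stable rules of higher order are called *spurious*.

This note addresses three questions.

1. Up to which $M$ is a given mixture stored?
2. Do spurious rules exist when $q\ge3$?
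3. How close to a pattern can their mixtures be, and how many patterns do they need?

## 2. Results

The first theorem shows that the capacity of a mixture depends only on its margin. We write $S_{\varrho N}(\sigma)$ for the Hamming sphere of radius $\varrho N$ around $\sigma$ and ignore integer parts.

**Theorem 2.1.** *Let $\varphi$ be any rule, $M=c\frac N{\log N}$ with $c>0$, and $0\le\varrho<p$. Let $y$ be uniformly distributed on $S_{\varrho N}(\xi^\varphi)$ and put*

$$c^*:=\frac{q^2}{4p}\Big(1-\frac\varrho p\Big)^2\max(g,0)^2 .$$

*As $N\to\infty$, the probability $\mathbb P(T(y)=\xi^\varphi)$ tends to $1$ if $c<c^*$ and to $0$ if $c>c^*$.*

**Remarks 2.2.** (1) For $\varphi(x)=x_1$ one has $g=p$, and we recover Theorems 2.1(1), 2.3 and 2.4 of [11]. For $q=2$, lower bounds on the capacity of a class of mixtures are given in [6].

(2) Let $q\ge3$ and suppose that all $n\ge2$ weights are equal. If they are positive, give color $1$ to $\lfloor n/2\rfloor$ variables, color $2$ to as many, and color $3$ to the rest. Otherwise give all variables the same color. In both cases the top score is tied. Hence symmetric mixtures are not stored for any $c>0$.

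Our main result is that other mixtures take their place.

**Theorem 2.3.** *For every $q\ge3$ with $q\ne6$ there is a spurious rule. For $q=3,4,5$ there are spurious rules with the respective weights*

$$\tfrac1{27}(10,6,6,6),\qquad\tfrac1{64}(27,15,15,15),\qquad\tfrac1{625}(252,144,144,144,120).$$

**Remarks 2.4.** (1) By Theorem 2.1, for small $c$ these mixtures are fixed points and correct random errors, just as the patterns do. For $q=3$ and $\varrho=0$ the threshold is $c^*=1/54$. For $q\ge7$ we only know the trivial bound $g\ge q^{-n}$.

(2) For $q\ge7$ our rules have two equal weights close to $p/2$, and many small weights which decide between these two patterns. The construction uses that $\mathbf 1_{\{X_1=1\}}-\mathbf 1_{\{X_1=2\}}$ has kurtosis $q/2$, which exceeds the Gaussian value exactly when $q>6$. We do not know whether a spurious rule exists for $q=6$.

The three explicit rules satisfy $m_1>p/2$. Their mixtures are therefore closer to $\xi^1$ than half the distance between two patterns. With many colors this cannot happen.

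**Theorem 2.5.** *There is a $q_0$ such that for $q\ge q_0$ every spurious rule satisfies $m_1<p/2$.*

The last theorem shows that this bound is asymptotically attained, and counts the patterns required. Let $n(q,\varepsilon)$ be the least order of a spurious rule with $m_1\ge\varepsilon$.

**Theorem 2.6.** *For $0<\varepsilon<1/2$,*

$$\varepsilon^3\le\liminf_{q\to\infty}\frac{n(q,\varepsilon)}{q^3}\le\limsup_{q\to\infty}\frac{n(q,\varepsilon)}{q^3}\le\frac\pi4 .$$

*If $1/3<\varepsilon<1/2$, then $n(q,\varepsilon)/q^3\to\pi/4$.*

**Remarks 2.7.** (1) Without a condition on $m_1$ we only obtain that the least order grows faster than $\sqrt q$. Indeed, if $n=O(\sqrt q)$, then $X_1,\dots,X_n$ are distinct with probability bounded away from zero. On that event $\varphi(X)=X_1$, so Theorem 2.6 applies.

(2) For two alternatives, voting systems whose weights reproduce their own power indices have been studied in [2].

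## 3. Proofs

We begin with Theorem 2.1. Its first half uses the exponential Chebyshev inequality as in [11]. For the second half we pass to a sparse set of sites, which makes the negative association argument of [11] unnecessary.

*Proof of Theorem 2.1.* Given the patterns, $y_j$ has mean $(1-\varrho/p)\xi_j^\varphi$. By the law of large numbers, $R^\mu(y)\to(1-\varrho/p)m_\mu$ in probability for $\mu\le n$, and each $x\in[q]^n$ occurs as $(\xi_i^1,\dots,\xi_i^n)$ at a positive fraction of the sites. So the first $n$ terms of (1) give the color $\xi_i^\varphi$ a lead of at least $\gamma-o(1)$ at every site, where $\gamma:=(1-\varrho/p)g$.

Condition on $\xi^1,\dots,\xi^n$ and $y$. For colors $k\neq l$ and a set $J$ of sites put

$$\zeta^\mu_J:=\sum_{j\in J}\langle\xi_j^\mu,y_j\rangle,\qquad Z_i(J):=\frac1N\sum_{\mu>n}\big(\mathbf 1_{\{\xi_i^\mu=k\}}-\mathbf 1_{\{\xi_i^\mu=l\}}\big)\zeta_J^\mu .$$

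The remaining terms of (1) favor $k$ over $l$ by $Z_i(\{1,\dots,N\})$. Note that $|Z_i(\{i\})|\le M/N\to0$. The summands of $\zeta^\mu_J$ are independent, bounded and centered, with variance $p/q$. Hence for $i\notin J$, fixed $\lambda\in\mathbb R$, $t:=\lambda\log N/N$ and $b:=cp/q^2$,

$$\mathbb E N^{\lambda Z_i(J)}=\Big(1+\frac2q\big(\mathbb E\cosh(t\zeta^M_J)-1\big)\Big)^{M-n}=N^{b\lambda^2|J|/N+o(1)}, \tag{3}$$

uniformly in $J$. In particular $\mathbb P(Z_i(J)>z)\le N^{-z^2/(4b)+o(1)}$ for $z>0$. If $c<c^*$, choose $2\sqrt b<z<\gamma$ and sum over $i,k,l$. This proves the first assertion.

If $c>c^*$, choose $z>0$ with $\gamma<z<2\sqrt b$. Let $x$ and $k$ attain the margin, let $l=\varphi(x)$, and let $I$ be a set of $N/\log N$ sites at which $x$ occurs. By (3) with $|\lambda|$ large, $\max_{i\in I}|Z_i(I)|\to0$ in probability.

Now let $J=I^c$. By the inequalities of Hoeffding and Chebyshev, with probability tending to one,

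$$\max_{\mu>n}|\zeta_J^\mu|\le N^{2/3}\qquad\text{and}\qquad\sum_{\mu>n}(\zeta_J^\mu)^2=(1+o(1))MNp/q .$$

Given such values, the $Z_i(J)$, $i\in I$, are i.i.d. The conditional expectation of $N^{\lambda Z_i(J)}$ is

$$\prod_{\mu>n}\Big(1+\frac2q\big(\cosh(t\zeta_J^\mu)-1\big)\Big)=N^{b\lambda^2+o(1)}\qquad\text{for every }\lambda .$$

By the Gärtner–Ellis theorem [5, Theorem 2.3.6], applied with speed $\log N$, each $Z_i(J)$ exceeds $z$ with conditional probability $N^{-z^2/(4b)+o(1)}$. Since $z^2<4b$, with probability tending to one this happens for some $i\in I$. At that site $T_i(y)\ne\xi_i^\varphi$. $\square$

The proof of Theorem 2.3 rests on three lemmas. For $a\ge0$ and $w\in[0,\infty[^\ell$, form the scores $H_k$ as in (2) with $(a,a,w)$ in place of $m$, and put

$$\Psi(a,w):=\mathbb E\max_kH_k(X)-a^2-\tfrac12|w|^2 ,$$

where $|\cdot|$ is the Euclidean norm.

**Lemma 3.1.** *Let $(a,w)$ be a local maximum of $\Psi$ on $[0,\infty[^{1+\ell}$ with $a>0$ and $\sum_\nu w_\nu>(q-2)a$. Then the nonzero entries of $(a,a,w)$ are the weights of a spurious rule.*

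*Proof.* Delete the zero entries of $w$. Let $\varphi$ be any rule that picks a color of maximal score at each $x$, and let $m$ be its weights. For all $(a',w')$,

$$\Psi(a',w')\ge a'(m_1+m_2)+\sum_\nu w'_\nu m_{\nu+2}-a'^2-\tfrac12|w'|^2,$$

with equality at $(a,w)$. So the right hand side has a local maximum at $(a,w)$, and therefore

$$m_1+m_2=2a,\qquad m_{\nu+2}=w_\nu\ \text{ for all }\nu. \tag{4}$$

Suppose that two colors $k,l$ share the maximal score at some $x$. Switching $\varphi(x)$ between $k$ and $l$ preserves (4), so no $x_{\nu+2}$ equals $k$ or $l$. The colors $k$ and $l$ thus carry equal weights with sum at most $2a$. The weights $w_\nu$ all lie on the other $q-2$ colors, and one of these carries more than $a$. This contradicts maximality.

Hence there are no ties. Then $\varphi$ is symmetric in its first two variables, and (4) gives $m=(a,a,w)$. $\square$

To obtain a large sum $\sum w_\nu$ we must show that $\Psi$ favors many small weights. For a unit vector $u$ put

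$$D_u:=\sum_\nu u_\nu\big(\mathbf 1_{\{X_\nu=1\}}-\mathbf 1_{\{X_\nu=2\}}\big),\qquad\kappa(u):=\frac{\sqrt{\pi q}}2\,\mathbb E|D_u|,\qquad\theta(u):=\sum_\nu u_\nu^4 .$$

A centered Gaussian variable with the variance of $D_u$ would give $\kappa=1$. Following Haagerup [7], we use the formula

$$\mathbb E|D|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos(tD)}{t^2}\,dt. \tag{5}$$

Related Khintchine inequalities for variables with an atom at zero can be found in [8].

**Lemma 3.2.** *For $q\ge7$ we have $\kappa(u)\le1$ and*

$$1-\kappa(u)\ge\frac{(q-6)\theta(u)}{48}\Big(1-\frac{(q-12)_+\sqrt{\theta(u)}}{12}\Big).$$

*Proof.* The function $t^2/6+\log\frac{2+\cos t}3$ is even and vanishes at $0$. Its second derivative is $\frac{(1-\cos t)^2}{3(2+\cos t)^2}\ge0$, so it is nonnegative. With $r:=6/q$ this gives

$$\chi(t):=1-\frac2q(1-\cos t)=1-r+r\,\frac{2+\cos t}3\ge1-r+re^{-t^2/6}.$$

Let $B_\nu$ be independent Bernoulli variables with mean $r$ and put $U:=r^{-1}\sum u_\nu^2B_\nu$. Then

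$$\mathbb E\cos(tD_u)=\prod_\nu\chi(u_\nu t)\ge\mathbb Ee^{-t^2U/q}.$$

By (5), $\kappa(u)\le\mathbb E\sqrt U\le1$. The variable $U$ has mean $1$, variance $(q-6)\theta(u)/6$ and third central moment $\frac1{36}(q-6)(q-12)\sum u_\nu^6$. Now use $\sum u_\nu^6\le\theta(u)^{3/2}$ and the bound $\sqrt{1+z}\le1+\frac z2-\frac{z^2}8+\frac{z^3}{16}$ for $z\ge-1$. $\square$

Fix $0<\delta\le1/50$ and set

$$s_0:=\frac p{\sqrt{\pi q}},\qquad\theta_*:=\frac4{\pi q(q-2)^2}\Big(\frac{1-\delta}{1+\delta}\Big)^2 .$$

Let $\mathcal K$ be the compact set of all $(a,w)\in[0,\infty[^{1+\ell}$ of the form

$$a=(1+\alpha)\frac p2,\quad w=(1+\beta)s_0u,\qquad|u|=1,\quad|\alpha|\le\delta,\quad|\beta|\le\delta,\quad\theta(u)\le\theta_* .$$

Let $\partial\mathcal K$ be the subset on which one of the last three inequalities is an equality. On $\mathcal K$ define

$$L:=\frac{\pi q}4\alpha^2+\frac12\beta^2+(1+\beta)(1-\kappa(u)).$$

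**Lemma 3.3.** *Let $q\ge7$. Suppose that some point of $\mathcal K$ satisfies $L+\frac1{5q^4}<\inf_{\partial\mathcal K}L$. Then there is a spurious rule of order at most $\ell+2$ with $m_1\ge(1-\delta)p/2$.*

*Proof.* We have $\mathbb EH_{X_1}=\mathbb EH_{X_2}=pa$ and $\mathbb E|H_{X_1}-H_{X_2}|=p|w|\,\mathbb E|D_u|$. Therefore $\mathbb E\max(H_{X_1},H_{X_2})=pa+s_0|w|\kappa(u)$, and

$$\Psi=\frac{p^2}4+s_0^2\Big(\frac12-L+\Delta\Big),\qquad\Delta:=s_0^{-2}\,\mathbb E\Big[\max_kH_k-\max(H_{X_1},H_{X_2})\Big]\ge0. \tag{6}$$

We claim that $\Delta\le1/(5q^4)$ on $\mathcal K$.

Let $Y_k$ be the contribution of $w$ to $H_k$. Distinguishing the cases $X_1\ne X_2$ and $X_1=X_2$ gives

$$s_0^2\Delta\le p(q-2)\,\mathbb E\Big(Y_3-\frac{Y_1+Y_2}2-a\Big)_++2p\,\mathbb E\Big(\frac{Y_2-Y_1}2-a\Big)_+ . \tag{7}$$

Put $\tau:=|w|/\sqrt q$ and $t_\nu:=3w_\nu/\tau=3\sqrt q\,u_\nu$. On $\mathcal K$ we have

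$$a/\tau\ge0.85\,q,\qquad0\le t_\nu\le3(q^2\theta_*)^{1/4}\le2.4,\qquad q\theta_*\le0.051 .$$

The function $\Gamma(t):=e^t+2e^{-t/2}-3=\frac34t^2+\frac18t^3+\cdots$ has nonnegative Taylor coefficients, and $\Gamma(2.4)<8.63$. Hence $\Gamma(t)\le\frac34t^2+\frac18t^3+0.08\,t^4$ on $[0,2.4]$. Since $\sum u_\nu^3\le\sqrt{\theta_*}$,

$$\log\mathbb E\exp\Big(\frac3\tau\Big(Y_3-\frac{Y_1+Y_2}2\Big)\Big)\le\frac1q\sum_\nu\Gamma(t_\nu)\le\frac{27}4+\frac{27}8\sqrt{q\theta_*}+6.48\,q\theta_*<7.85 .$$

The same bound holds for $(Y_2-Y_1)/2$, because

$$\Gamma(t)-(e^{t/2}+e^{-t/2}-2)=(e^{t/2}-1)(e^{t/2}-e^{-t/2})\ge0 .$$

Insert $z_+\le\frac\tau3e^{3z/\tau-1}$ into (7), and note that $pq\tau/s_0^2=(1+\beta)\sqrt\pi\,q$. This yields

$$q^4\Delta\le0.61\,q^5e^{6.85-2.55q}.$$

The right hand side decreases for $q\geq7$ and equals $0.171\ldots$ at $q=7$. The claim follows.

By (6) and the hypothesis, the maximum of $\Psi$ over $\mathcal K$ is attained off $\partial\mathcal K$. It is thus a local maximum on $[0,\infty[^{1+\ell}$. At this point Hölder's inequality gives $\sum u_\nu\ge\theta(u)^{-1/2}>\theta_*^{-1/2}$, so that

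$$\sum_\nu w_\nu>(1-\delta)s_0\theta_*^{-1/2}=(q-2)(1+\delta)\frac p2\ge(q-2)a .$$

Now apply Lemma 3.1. $\square$

*Proof of Theorem 2.3.* First let $q\ge7$ and $\delta=1/50$. If $|\alpha|=\delta$ or $|\beta|=\delta$, then $L\ge\delta^2/2>1/(4q^4)$. If $\theta(u)=\theta_*$, the last factor in Lemma 3.2 is at least $0.97$, and so

$$L\ge0.98\cdot0.97\cdot\frac{(q-6)\theta_*}{48}\ge0.023\,\frac{q-6}{q(q-2)^2}>\frac1{4q^4}.$$

Here we used $q^3(q-6)\ge13(q-2)^2$. On the other hand, take $\alpha=\beta=0$ and $u=\ell^{-1/2}(1,\dots,1)$. For large $\ell$ this point lies in $\mathcal K$, and $L=1-\kappa(u)\to0$ as $\ell\to\infty$ by the central limit theorem. So Lemma 3.3 applies.

For small $q$ we use the identities

$$m_1=p-\mathbb P(\varphi\ne X_1),\qquad m_\nu=\mathbb P(\varphi=X_\nu\ne X_1)-\mathbb P(X_\nu=X_1\ne\varphi)\quad(\nu\ge2).$$

Let $\varphi$ be the plurality vote with weights $(a,b,b,b)$, where $b<a<2a$. More precisely, we take $0<b<a<2b$. The color $x_1$ wins unless $x_2,x_3,x_4$ all differ from $x_1$ and at least two of them agree, in which case their common color wins. There are no ties, and counting gives

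$$m_1=p-\frac{(q-1)(3q-5)}{q^3},\qquad m_2=m_3=m_4=\frac{(q-1)(2q-3)}{q^3}.$$

For $q=3,4$ these are the stated weights. They satisfy $m_2<m_1<2m_2$, so $\varphi$ is stable.

For $q=5$ take the plurality vote with weights $(21,12,12,12,10)$ and fix $x_1$. Among the $625$ values of $(x_2,\dots,x_5)$, the color $x_1$ fails to win in exactly the following cases.

- None of the four variables equals $x_1$, and they form color groups of sizes $4$, $3+1$, $2+1+1$ or $2+2$. There are $4$, $48$, $144$ and $36$ such cases. The largest group wins; in the case $2+2$ the pair without $x_5$ wins.
- Exactly one of them equals $x_1$, and the other three agree and win. There are $16$ such cases.

Again there are no ties. We obtain $625\,m_1=500-248=252$ and $625\,m_5=4+36+72+12-4=120$. Each of $625\,m_2$, $625\,m_3$, $625\,m_4$ is larger than this by $24$. So $m=\frac{12}{625}(21,12,12,12,10)$, and the rule is stable. $\square$

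We turn to Theorems 2.5 and 2.6. The next three lemmas concern spurious rules with $m_1\ge\varepsilon>0$, along a sequence $q\to\infty$. Call a variable *heavy* if its weight exceeds $q^{-1/8}$, and *light* otherwise. Since $m_\nu\ge-1/q$, light weights satisfy $|m_\nu|\le q^{-1/8}$. Let $h$ be the number of heavy variables, and put

$$s^2:=\sum_{\nu>h}m_\nu^2,\qquad Y_k:=\sum_{\nu>h}m_\nu\Big(\mathbf 1_{\{X_\nu=k\}}-\frac1q\Big).$$

**Lemma 3.4.** *The number $h$ is bounded, and $h\ge2$ for large $q$. Every heavy weight equals $1/h+o(1)$, and $s^2\le(1+o(1))h/q$. If $h=2$, then $s^2\le(1+o(1))/(\pi q)$.*

*Proof.* From

$$\sum_\mu m_\mu^2=\mathbb EH_{\varphi(X)}\le\Big(\sum_k\mathbb EH_k^2\Big)^{1/2}\le\Big(\sum_\mu m_\mu^2\Big)^{1/2}$$

we get $\sum m_\mu^2\le1$ and $h\le q^{1/4}$. We have $\mathbb EY_k^2\le s^2/q$, and $Y^*:=\max_k|Y_k|$ satisfies

$$\mathbb E(Y^*)^4\le\sum_k\mathbb EY_k^4\le\sum_{\nu>h}m_\nu^4+\frac{3s^4}q\le4q^{-1/4}s^2. \tag{8}$$

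If $Y^*<\varepsilon/2$, the winning color carries a heavy variable.

Consider the event that $Y^*<\varepsilon/2$, that $X_1,\dots,X_h$ are distinct, and that $|Y_{X_\mu}|\le q^{-1/4}$ for all $\mu\le h$. By (8) and Chebyshev's inequality it has probability $1-O(q^{-1/4})$. A heavy variable wins with probability greater than $q^{-1/8}$, so it wins somewhere on this event. Its weight is therefore at least $m_1-2q^{-1/4}$, and hence $h$ is bounded. On the same event exactly one heavy variable wins. So the heavy weights sum to $1+o(1)$, and each is $1/h+o(1)$.

Next, $s^2=\mathbb EY_{\varphi(X)}$ and $Y_{\varphi(X)}\le\max_{\mu\le h}Y_{X_\mu}+16\varepsilon^{-3}(Y^*)^4$. With (8) this gives

$$(1-o(1))s^2\le\mathbb E\max_{\mu\le h}Y_{X_\mu}\le s\sqrt{h/q}.$$

For $h=1$ the expectation vanishes, so $s=0$ and the rule is not spurious. For $h=2$ the expectation equals $\frac p2\mathbb E|Y_1-Y_2|$, which is at most $s/\sqrt{\pi q}$ by Lemma 3.2. $\square$

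Passing to a subsequence, we take $h$ constant. Put $\eta:=m_1-m_h$, so that $0\le\eta=o(1)$. Let $A^+$ and $A^-$ be the total absolute weights of the positive and of the negative light variables. Let $Z_k^+$ and $Z_k^-$ be the parts of these totals that fall on color $k$. Define the events

$$E:=\{Y_1+m_1\ge Y_k\text{ for all }k>h\},$$

$$F:=\Big\{|Y_1-Y_2|\le\eta,\quad Y_1\ge Y_k\text{ for }3\le k\le h,\quad Z_1^-\le\frac{A^-}{q-2}+q^{-1/2}\Big\}.$$

**Lemma 3.5.** *For large $q$ we have $\mathbb P(E\cap F)\le2\eta$.*

*Proof.* Let $\tilde X$ be $X$ with the coordinates $1$ and $h$ exchanged. Then

$$\eta=\mathbb E\big[\mathbf 1_{\{\varphi(X)=X_1\}}-\mathbf 1_{\{\varphi(\tilde X)=X_1\}}\big].$$

The exchange moves weight $\eta$ from color $X_1$ to color $X_h$, so the integrand is nonnegative. With probability at least $1/2$ the heavy colors are distinct. By symmetry we may then take $X_1=1$, $X_h=2$, and the other heavy colors to be $3,\dots,h$.

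On $E\cap F$, color $1$ has maximal score at $X$. As there are no ties, it wins. At $\tilde X$ it does not win, since $Y_1+m_h\le Y_2+m_1$. So the integrand equals $1$ there. $\square$

The next estimate has to hold however small $\eta$ is, so a normal approximation does not suffice. We write $Y_1-Y_2$ as a difference of conditionally independent copies instead.

**Lemma 3.6.** *If $h=2$ or $n\le q^3$, then $\mathbb P(F)>4\eta$ for large $q$.*

*Proof.* All constants below are positive and independent of $q$.

*Step 1: a coupling.* Let $r\le1/2$ solve $r(1-r)=1/(q-h+2)$. We color the light variables independently, in two rounds. In the first round $\nu$ receives each of the colors $3,\dots,h$ with probability $1/q$. If it receives one, put $\omega_\nu=\omega'_\nu=0$. Otherwise draw independent Bernoulli variables $\omega_\nu,\omega_\nu'$ with mean $r$. The outcome $(1,0)$ gives color $1$, the outcome $(0,1)$ gives color $2$, and the other outcomes give a uniform color in $\{h+1,\dots,q\}$.

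The resulting colors are uniform. Given the first round, $\omega$ and $\omega'$ are i.i.d. Also $1/q\le\mathbb P(\omega_\nu=1)\le1/(q-2)$ for large $q$. Put

$$\Sigma:=\sum_{\nu>h}m_\nu\omega_\nu,\qquad\Sigma':=\sum_{\nu>h}m_\nu\omega'_\nu,\qquad\Sigma^-:=\sum_{m_\nu<0}|m_\nu|\omega_\nu .$$

Then $Y_1-Y_2=\Sigma-\Sigma'$ and $Z_1^-\le\Sigma^-$. By Lemma 3.4, $\Sigma$ and $\Sigma^-$ have variance $O(q^{-2})$.

We call $\omega$ *good* if

(a) $|\Sigma-\mathbb E\Sigma|\le C/q$ and $\Sigma^-\le\mathbb E\Sigma^-+C/q$,

and if, when $h\ge3$, it also satisfies conditions (b) and (c) of Step 2. These depend only on $\omega$ and the first round, and will be shown to hold jointly with probability bounded away from zero. For $C$ large, Chebyshev's inequality then gives $\mathbb P(\omega\text{ is good})\ge c_0$.

Let $B$ be the event that $\omega$ and $\omega'$ are good and $|\Sigma-\Sigma'|\le\eta$. If $\eta>0$, divide the range of $\Sigma$ allowed by (a) into at most $1+2C/(q\eta)$ intervals of length at most $\eta$. The Cauchy–Schwarz inequality given the first round, followed by Jensen's inequality, yields

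$$\mathbb P(B)\ge\frac{c_0^2\,\eta}{\eta+2C/q}.$$

Thus $\mathbb P(B)/\eta\to\infty$. If $\eta=0$, then $\mathbb P(B)>0$ because $\omega=\omega'$ is possible. It therefore suffices to prove

$$\mathbb P(F)\ge c_1\mathbb P(B). \tag{9}$$

For $h=2$ we have $B\subseteq F$, and the proof is complete. From now on let $h\ge3$ and $n\le q^3$.

*Step 2: the conditions (b) and (c).* We shall use the following comparison. Let $P$ and $Q$ be product measures on at most $q^3$ coordinates. Suppose that under both, each coordinate takes a fixed number of values with probabilities $1/q+O(q^{-2})$, and one further value otherwise. Then $\int(dQ/dP)^2dP\le(1+O(q^{-3}))^{q^3}=O(1)$. By the Cauchy–Schwarz inequality,

$$P(\cdot)\ge\text{const}\cdot Q(\cdot)^2. \tag{10}$$

The first condition is

(b) $\Sigma^-\le Z_k^-$ for $3\le k\le h$.

If $\mathbb P(\omega_\nu=1)$ were exactly $1/q$, then $\Sigma^-,Z_3^-,\dots,Z_h^-$ would be exchangeable, and (b) would have probability at least $1/(h-1)$. By (10), its true probability is bounded away from zero.

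Relabel the positive light weights as $w_1\ge\dots\ge w_\ell$ and put $K:=e^{9h}$. For $U\subseteq\{1,\dots,\ell\}$ write

$$w(U):=\sum_{\nu\in U}w_\nu,\qquad U_\nu:=|U\cap[1,\nu]|,\qquad\operatorname{ex}(U):=\Big\lceil\max_{0\le\nu\le\ell}\big(U_\nu-K\nu/q^2\big)\Big\rceil .$$

Let $G$ be the distribution function of the weight of a random set that contains each index independently with probability $1/(q-h)$. Let $V$ be the set of positive light variables with $\omega_\nu=1$. The second condition is

(c) $G(w(V\setminus U))\ge c_2e^{-8\operatorname{ex}(U)}$ for all $U\subseteq V$.

It is independent of (b). We show that it has probability at least $1/2$ for a suitable $c_2$.

Mark each element of $V$ independently with probability $2K/q$. Let $V'$ be the marked and $V''$ the unmarked elements. For large $q$, the processes $\exp(K\nu/q^2-V'_\nu)$ and $\exp(\nu/(2q)-V''_\nu)$ are supermartingales. By the maximal inequality, with probability at least $1-2e^{-3}$,

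$$V'_\nu\ge\frac{K\nu}{q^2}-3\quad\text{and}\quad V''_\nu\ge\frac\nu{2q}-3\qquad\text{for all }\nu\le\ell. \tag{11}$$

Put $V^{(j)}:=V''\setminus[1,jq]$, and let $G_j$ be the distribution function of $w(V^{(j)})$. With probability at least $1-\sum_{j\ge12}e^{-j}$,

$$G_j\big(w(V^{(j)})\big)\ge e^{-j}\qquad\text{for all }j\ge12. \tag{12}$$

Assume (11) and (12). Let $U\subseteq V$ and $j:=2\operatorname{ex}(U)+12$. For $jq<\nu\le\ell$, (11) gives

$$(V\setminus U)_\nu=V'_\nu+V''_{jq}+V^{(j)}_\nu-U_\nu\ge V_\nu^{(j)}.$$

For $\nu\le jq$ the inequality $(V\setminus U)_\nu\ge V_\nu^{(j)}$ is trivial. Since the weights decrease, summation by parts yields $w(V\setminus U)\ge w(V^{(j)})$.

The random set defining $G$ avoids $[1,jq]$ with probability at least $e^{-2j}$. Applying (10) to the other indices, we get $G\ge c_3e^{-2j}G_j^2$. Together with (12) this gives $G(w(V\setminus U))\ge c_3e^{-4j}$, which is (c) with $c_2=c_3e^{-48}$.

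*Step 3: proof of (9).* Let $\mathcal H$ be the $\sigma$-field generated by the colors of the negative light variables, the set of positive light variables of color $1$, and the set of those of color $2$. Define $F_0$ like $F$, but with $Y_1\ge Y_k$ replaced by $Z_1^-\le Z_k^-$. Then $F_0\in\mathcal H$ and $B\subseteq F_0$. Moreover, $F$ occurs whenever $F_0$ occurs and $Z_k^+\le Z_1^+$ for $3\le k\le h$.

Given $\mathcal H$, the remaining positive light variables are uniform on $\{3,\dots,q\}$. Reveal the colors $3,\dots,h$ in turn. At each turn a variable not yet colored is picked with probability at most $1/(q-h)$. Hence

$$\mathbb P(F)\ge\mathbb E\big[\mathbf 1_{F_0}\,G(Z_1^+)^{h-2}\big]. \tag{13}$$

Let $U$ be the set of positive light variables with $\omega_\nu=\omega'_\nu=1$, so that $Z_1^+=w(V\setminus U)$. Given $\mathcal H$, the indices belong to $U$ independently, with probabilities at most $2/q^2$. By the choice of $K$, the process $\exp(9h(U_\nu-K\nu/q^2))$ is then a supermartingale. So $\mathbb P(\operatorname{ex}(U)>t\mid\mathcal H)\le e^{-9ht}$ for integers $t\ge0$, and $\mathbb E[e^{8h\operatorname{ex}(U)}\mid\mathcal H]$ is bounded by a constant. By (c),

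$$\mathbf 1_B\le\mathbf 1_{F_0}\,\big(G(Z_1^+)/c_2\big)^{h-2}e^{8h\operatorname{ex}(U)} .$$

Taking expectations and comparing with (13) proves (9). $\square$

*Proof of Theorem 2.5.* Suppose that there are spurious rules with $m_1\ge p/2$ along a sequence $q\to\infty$. By Lemma 3.4, $h=2$ for large $q$. By Lemmas 3.5 and 3.6, $\mathbb P(F\setminus E)>2\eta$.

If $X_1=1$, $X_2=2$ and $F\setminus E$ occurs, then $Y_2+m_2\le Y_1+m_1<Y_k$ for some $k\ge3$. So neither heavy variable wins. By symmetry,

$$\mathbb P(\varphi(X)\notin\{X_1,X_2\})\ge p\,\mathbb P(F\setminus E)>\eta .$$

It follows that

$$m_1+m_2+\frac2q\le\mathbb P(\varphi(X)\in\{X_1,X_2\})+\mathbb P(X_1=X_2)<1-\eta+\frac1q .$$

Hence $2m_1=m_1+m_2+\eta<p$, a contradiction. $\square$

*Proof of Theorem 2.6.* We start with the upper bound. Fix $0<\delta\le1/50$ and put

$$\ell:=\Big\lceil\frac{(1+\delta)^2}{(1-2\delta)\theta_*}\Big\rceil,\qquad b_\nu:=1+\frac{\delta\nu}\ell\quad(1\le\nu\le\ell),\qquad u:=\frac b{|b|}.$$

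The entries are spread out to avoid lattice effects. We have $\theta(u)\le(1+\delta)^2/\ell\le(1-2\delta)\theta_*$. The quantities $A_2:=\frac1q\sum b_\nu^2$ and $A_4:=\frac1q\sum b_\nu^4$ are of order $q^2$, and $A_4\le2A_2$. The characteristic function of $|b|D_u$ satisfies

$$\Phi(t):=\prod_\nu\chi(b_\nu t)\le\exp\Big(-\frac2q\sum_\nu(1-\cos b_\nu t)\Big)\le e^{-A_2t^2+A_4t^4/12}.$$

For $1\le t\le q^2$ and large $q$,

$$\Big|\sum_\nu e^{ib_\nu t}\Big|=\frac{|\sin(\delta t/2)|}{\sin(\delta t/(2\ell))}\le(1-c_\delta)\ell$$

with some $c_\delta>0$. So $\Phi(t)\le e^{-2c_\delta\ell/q}$ in this range. Now (5) gives

$$\sqrt{\pi A_2}\,(1-\kappa(u))=\int_0^\infty\frac{\Phi(t)-e^{-A_2t^2}}{t^2}\,dt\le\frac{A_4}{12}\int_0^1t^2e^{-A_2t^2+A_4t^4/12}\,dt+O(q^{-2}).$$

After rescaling $t$ by $\sqrt{A_2}$, dominated convergence shows that the last integral is $(1+o(1))\frac{\sqrt\pi}4A_2^{-3/2}$. The main term is of order $1/q$. Therefore, at the point of $\mathcal K$ given by $\alpha=\beta=0$ and this $u$,

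$$L=1-\kappa(u)\le(1+o(1))\frac{A_4}{48A_2^2}=(1+o(1))\frac{q\theta(u)}{48}\le(1-2\delta+o(1))\frac{q\theta_*}{48}.$$

Since $q\theta_*$ is of order $q^{-2}$, Lemma 3.2 gives $L\ge(1-\delta-o(1))q\theta_*/48$ on $\partial\mathcal K$. The difference between the two bounds exceeds $1/(5q^4)$ for large $q$. Lemma 3.3 provides a spurious rule with $m_1\ge(1-\delta)p/2$ and order at most $\ell+2\le(\frac\pi4+O(\delta))q^3$. Letting $\delta\to0$ proves the upper bound.

For the lower bounds, take spurious rules with $m_1\ge\varepsilon$ and order $n=n(q,\varepsilon)$, along any subsequence on which $h$ is constant. By the upper bound, $n\le q^3$ for large $q$. Lemmas 3.5 and 3.6 then give

$$\mathbb P(E\mid F)<\tfrac12 . \tag{14}$$

We claim that $\liminf(A^++A^-)/q\ge1/h$. Otherwise $A^++A^-\le(1/h-\delta)q$ for some $\delta>0$ along a further subsequence. Condition on the sets of light variables of colors $1,\dots,h$, which determine $F$. On $F$,

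$$m_1+Z_1^+-Z_1^-\ge\frac1h-\frac{A^-}q-o(1)\ge\frac{A^+}q+\delta-o(1).$$

The other light variables are uniform on the remaining $q-h$ colors. For $k>h$, the conditional mean of $Z_k^+-Z_k^-$ is at most $A^+/(q-h)=A^+/q+o(1)$. As in (8), the conditional fourth central moments of these variables sum to at most $q^{-1/4}+3/(q-h)$. Markov's inequality now gives $\mathbb P(E\mid F)\to1$, contradicting (14). This proves the claim.

By the Cauchy–Schwarz inequality $A^++A^-\le s\sqrt n$, and hence

$$n\ge(1-o(1))\frac{q^2}{h^2s^2}.$$

By Lemma 3.4 we have $1/h\ge\varepsilon$ and $s^2\le(1+o(1))h/q$. Thus $n\ge(\varepsilon^3-o(1))q^3$. If $\varepsilon>1/3$, then $h=2$ and $s^2\le(1+o(1))/(\pi q)$, so that $n\ge(\frac\pi4-o(1))q^3$. $\square$
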